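# The plateau-finding estimator of the tail dependence coefficient: inconsistency and a critical exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plateau-finding algorithm is a standard way of choosing the threshold in the nonparametric estimator of the tail dependence coefficient. We determine its large-sample behaviour. With its usual smoothing bandwidth, it is inconsistent for the Clayton, Gumbel and Student copulas. For regular tail-dependent copulas, whether another bandwidth can repair it depends on the second-order index $\rho$ of the diagonal, and the critical value is $5/6$. If $\rho<5/6$, no bandwidth keeps the plateau in the tail, even a bandwidth chosen from the data. If $\rho\ge 5/6$, a suitable bandwidth gives an asymptotically normal estimator with the rate of the best threshold. We also obtain the phase diagram for polynomial bandwidths and, without smoothing, the exact asymptotic position of the plateau.

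## 1 Introduction

The tail dependence coefficient (TDC) measures how likely two risks are to be extreme together. Its nonparametric estimator depends on a threshold, which must be extreme enough to limit the bias and moderate enough to limit the variance. In practice, one plots the estimator against the threshold and reads its value where the plot first looks flat.

Frahm, Junker and Schmidt (2005) turned this practice into the plateau-finding algorithm, which has become a benchmark. Garcin and Nicolas (2021) and Gijbels, Kika and Omelka (2022) derive selection rules from the mean squared error (MSE), and find in simulations that their rules perform about as well as this algorithm. This raises a question about the benchmark itself: what does it estimate, and does it balance bias and variance?

We know of no asymptotic result on this algorithm. The limit theory of the empirical tail copula, from Schmidt and Stadtmüller (2006) to Bücher et al. (2026), concerns deterministic thresholds. Guarantees exist for sequential rules whose tolerance is calibrated on the standard error (Drees and Kaufmann, 1998; Bladt, 2026), but the plateau rule is not of this kind. The closest work in spirit is by Drees et al. (2020), who analyse another popular heuristic, the minimum distance rule for the Hill estimator. Belzile and Davison (2026) review univariate stability rules and point out the difficulty caused by the Brownian roughness of such plots.

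We show that this roughness decides where the algorithm stops. It prevents any plateau from appearing before a rank of about $n^{5/8}$, whatever the smoothing. If the bias dominates the noise at that rank and decays more slowly than linearly, the algorithm runs on into the bulk of the distribution. This happens for Clayton copulas with parameter below $5/6$ and for Student copulas with more than $12/5$ degrees of freedom. Both values are sharp.

Section 2 defines the algorithm. Section 3 treats the usual bandwidth, and Section 4 the other bandwidths. Section 5 applies the results to parametric copulas, and Section 6 concludes. All proofs are in the appendices.

## 2 Tail dependence coefficient and plateau-finding algorithm

Let $(X_j,Y_j)$, $1\le j\le n$, be independent pairs with continuous margins $F_X,F_Y$ and copula $C$. Put
$$\delta(u)=C(u,u),\qquad \lambda(u)=\delta(u)/u.$$
We assume throughout that the lower TDC $\lambda_L=\lim_{u\downarrow0}\lambda(u)$ exists, so that $\lambda$ is continuous on $[0,1]$. The upper tail is handled by applying the algorithm to $(-X_j,-Y_j)$.

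Let $N_i$ be the number of observations whose two ranks are at most $i$. The nonparametric estimator with threshold $i$ is $\widehat\lambda_i=N_i/i$. Given an integer bandwidth $0\le b<n/2$, set
$$w=2b+1,\qquad m=\lfloor\sqrt{n-2b}\rfloor,\qquad W=\max(w,m).$$
Following the description in Garcin and Nicolas (2021, Section 4.1), the algorithm has three steps.

1. Compute the moving averages $\bar\lambda_k=w^{-1}\sum_{j=0}^{w-1}\widehat\lambda_{k+j}$, for $1\le k\le n-2b$, and their standard deviation $\widehat\sigma_n$.
2. Find the smallest index $k^\star$ that passes the test
$$T_k:=\sum_{i=1}^{m-1}|\bar\lambda_{k+i}-\bar\lambda_k|\le2\widehat\sigma_n.\tag{1}$$
3. Return $\check\lambda_n=m^{-1}\sum_{i=0}^{m-1}\bar\lambda_{k^\star+i}$, or $0$ if no index passes.

The usual bandwidth is $b=\lfloor n/200\rfloor$. Since $0\le\widehat\lambda_i\le1$, we always have $2\widehat\sigma_n\le1$.

## 3 Limit with the usual bandwidth

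For $0<q<1$ and $0\le u\le1-q$, let $\lambda_q(u)=q^{-1}\int_u^{u+q}\lambda(v)\,dv$, and let $\lambda_0=\lambda$. Let $\sigma_q$ be the standard deviation of $\lambda_q(U)$, for $U$ uniform on $[0,1-q]$. Define
$$u_q^-=\inf\{u\in[0,1-q):(1-q)|\lambda_q'(u)|\le4\sigma_q\},\tag{2}$$
and define $u_q^+$ in the same way with a strict inequality.

**Theorem 1.** *Let $w/n\to q\in(0,1)$ and $\sigma_q>0$. Almost surely, a plateau is found for all large $n$, every limit point of $k^\star/n$ lies in $[u_q^-,u_q^+]$, and*
$$\check\lambda_n-\lambda_q(k^\star/n)\to0.$$
*In particular, if $\lambda(u)>\lambda_L$ on $(0,1]$, then $\liminf_n\check\lambda_n>\lambda_L$ almost surely.*

Appendix A contains the proof.

The usual bandwidth corresponds to $q=0.01$. No smoothness of $C$ is needed. In the limit, the algorithm compares the slope of the smoothed curve with the spread of the whole curve, and the sample size plays no role in this comparison.

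## 4 Selection of the bandwidth

The obvious remedy is to let $b/n\to0$. We study it under the following conditions.

- **(H1)** $C$ has a positive, continuously differentiable density $c$ on $(0,1)^2$, and the functions $u(1-u)\,\partial_u\log c$ and $v(1-v)\,\partial_v\log c$ are bounded.
- **(H2)** The tail copula $\Lambda(x,y)=\lim_{u\downarrow0}C(ux,uy)/u$ exists, and $0<\lambda_L<1$.
- **(H3)** $\lambda'(u)\sim a\rho u^{\rho-1}$ as $u\downarrow0$, for some $a\ne0$ and $\rho>0$.

These conditions are assumed in Theorems 2 to 5. By (H3), the bias at level $u$ is equivalent to $au^\rho$. We write $\lambda'(0)$ for the limit of $\lambda'$, which is infinite if $\rho<1$. Definition (2) then also applies to $q=0$, and $\sigma_0>0$ because $\lambda_L<1=\lambda(1)$.

The partial derivatives $\Lambda_1,\Lambda_2$ of $\Lambda$ at $(1,1)$ exist and add up to $\lambda_L$ (Appendix B). We put
$$\tau^2=\Lambda_1(1-\Lambda_1)+\Lambda_2(1-\Lambda_2)>0.$$

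### 4.1 A barrier for all bandwidths

**Theorem 2.** *Suppose that $\rho<5/6$.*

*(i) There is $\eta>0$ such that, almost surely for all large $n$, no pair $(k,b)$ with $k+w\le\eta n$ passes the test (1).*

*(ii) If $w=o(n)$, the conclusions of Theorem 1 hold with $q=0$, and $u_0^->0$.*

*(iii) If $\lambda(u)>\lambda_L$ on $(0,1]$, then almost surely*
$$\liminf_{n\to\infty}\ \min_{0\le b<n/2}|\check\lambda_n-\lambda_L|>0.$$

Appendix C contains the proof.

Part (iii) covers data-driven bandwidths, and even a bandwidth chosen with knowledge of $\lambda_L$. By contrast, $\widehat\lambda_i$ is consistent for every deterministic sequence with $i\to\infty$ and $i/n\to0$.

The value $5/6$ comes from two constraints. First, the plot is too rough to pass the test unless $W(k+m)$ is at least about $n^{5/4}$. This forces $k+W$ to be at least about $n^{5/8}$. Second, when $\rho<1$ the curve $\lambda$ is steep near zero, so a plateau in the tail requires the noise to cancel the trend. This is possible only up to ranks of about $n^{2\rho/(2\rho+1)}$. The two constraints are compatible exactly when $\rho\ge5/6$.

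### 4.2 Polynomial bandwidths

Let $w\asymp n^\beta$, with $0\le\beta<1$. Define $\kappa=\min(3/4,\,5/4-\beta)$, $\gamma=\max(\beta,\kappa)$, and
$$\rho_c(\beta)=\begin{cases}1,&0\le\beta\le1/2,\\[2pt] \dfrac{2\beta}{4\beta-1},&1/2\le\beta\le5/8,\\[8pt] \dfrac{5-4\beta}{8(1-\beta)},&5/8\le\beta\le3/4,\\[8pt] 1,&3/4\le\beta<1.\end{cases}$$
This function is continuous, and its minimum is $\rho_c(5/8)=5/6$.

**Theorem 3.** *Let $w\asymp n^\beta$.*

*(i) If $\rho<\rho_c(\beta)$, the conclusions of Theorem 1 hold with $q=0$, and $u_0^->0$. The same is true if $\beta>3/4$, $\rho=1$ and $|a|>4\sigma_0$.*

*(ii) If $\beta<3/4$ and $\rho\ge\rho_c(\beta)$, then $k^\star/n^\kappa\to0$ and $\log k^\star/\log n\to\kappa$ in probability. The estimator is consistent and, for every $\varepsilon>0$,*
$$\check\lambda_n-\lambda_L=O_P\big(n^{-\rho(1-\gamma)}+n^{-\gamma/2+\varepsilon}\big).\tag{3}$$

*(iii) If $\beta\ge3/4$ and $|\lambda'(0)|<4\sigma_0$, which holds whenever $\rho>1$, then $k^\star=O_P(n^{1/2+\varepsilon})$ and (3) holds, for every $\varepsilon>0$.*

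Appendix D contains the proof.

The effect of smoothing is therefore not monotone. For $5/6\le\rho<1$, the algorithm leaves the tail with too little smoothing and also with too much. It stays in the tail for a closed interval of exponents containing $5/8$.

### 4.3 Balancing bias and variance

For $r\ge1$, put
$$\mathcal K_0(r)=\lambda_L-2\Lambda_1\Lambda_2-\Lambda_1(1-\Lambda_2)\Lambda(1,r)-\Lambda_2(1-\Lambda_1)\Lambda(r,1).$$
This function describes the tail limit of the covariance kernel $\mathcal K$ in Theorem 3 of Garcin and Nicolas (2021).

**Theorem 4.** *Let $\rho\ge5/6$ and $w\sim\omega n^{2\rho/(2\rho+1)}$, with $\omega>0$. Then*
$$\sqrt w\,(\check\lambda_n-\lambda_L)\ \xrightarrow{d}\ \mathcal N\Big(\frac{a\,\omega^{\rho+1/2}}{1+\rho},\ 2\int_0^1\mathcal K_0(1/x)\,dx\Big).$$

Appendix E contains the proof.

The rate $n^{-\rho/(2\rho+1)}$ is that of $\widehat\lambda_i$ at the threshold minimizing its asymptotic MSE; see Drees and Huang (1998) on the optimality of such rates. Theorems 2 and 4 thus give a dichotomy. Either some bandwidth attains this rate, or no bandwidth keeps the algorithm in the tail.

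### 4.4 Little or no smoothing

Let $a_1'\approx-1.0188$ be the largest zero of the derivative of the Airy function, and put $c_0=2|a_1'|^3/27$.

**Theorem 5.** *Let $\rho\ge1$ and $w\asymp n^\beta$ with $\beta<1/2$, which includes $b=0$. Then $k^\star/k_n\to1$ in probability, where*
$$k_n=\sqrt{c_0}\ \frac{\tau}{\sigma_0}\ \frac{n^{3/4}}{\sqrt{\log n}},\qquad \sqrt{c_0}\approx0.280.$$
*If moreover $\rho<3/2$, then $(\check\lambda_n-\lambda_L)/(k_n/n)^\rho\to a$ in probability.*

Appendix F contains the proof.

Here the plateau is the first unusually calm stretch of a Brownian path, as in the small-increment theorems of Csörgő and Révész (1979). Its order of magnitude does not depend on $\rho$.

## 5 Application to parametric copulas

**Proposition 1.** *The following copulas satisfy (H1)–(H3), and their function $\lambda$ is strictly increasing.*

| Copula | $\rho$ | Some bandwidth gives consistency |
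|---|---|---|
| Clayton, $\theta>0$ | $\theta$ | if and only if $\theta\ge5/6$ |
| Rotated Gumbel, $\theta>1$ | $1$ | always |
| Student, $\nu>0$, correlation in $(-1,1)$ | $2/\nu$ | if and only if $\nu\le12/5$ |

*The usual bandwidth gives an inconsistent estimator for all of them.*

Appendix G contains the proof.

The error can be substantial. For the Clayton copula with $\theta=1/2$, we have $\lambda(u)=(2-\sqrt u)^{-2}$ and $\sigma_0^2=5/12-4(1-\log2)^2$. The points $u_0^\pm$ both equal the smallest root of
$$\sqrt u\,(2-\sqrt u)^3=1/(4\sigma_0),$$
which is about $0.05$. For every bandwidth $b=o(n)$, the estimator converges almost surely to about $0.316$, whereas $\lambda_L=0.25$. For comparison, Garcin and Nicolas (2021) report biases between $0.05$ and $0.08$ for the rotated version of this copula, with the usual bandwidth and $n$ between 500 and 2000.

## 6 Discussion and conclusion

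The plateau-finding algorithm does not balance bias and variance by itself. With the usual bandwidth it is generally inconsistent. When a smaller bandwidth makes it consistent, the polynomial order of the ranks it uses is fixed by that bandwidth. Below the index $5/6$, no bandwidth keeps it in the tail. Agreement with this algorithm in simulations should therefore be read as a finite-sample comparison only.

Our results have limits. They are asymptotic, and we have not measured the sample sizes at which the regimes separate. Tail independence is covered by Theorem 1 only. The bandwidth of Theorem 4 depends on the unknown $\rho$. Finally, Theorem 3 leaves open two boundary cases, both with $\rho=1$: the case $\beta\ge3/4$ with $|a|=4\sigma_0$, and the case $\beta=3/4$ with $|a|>4\sigma_0$.

## Appendix A. Preliminary bounds and proof of Theorem 1

An event is *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$. By the Borel–Cantelli lemma, it then holds almost surely for large $n$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for every $\varepsilon>0$ the event that $|\xi|\le n^\varepsilon\zeta$ for all values of the indices is overwhelming. The symbol $\lesssim$ hides a constant.

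A superscript $0$ denotes a quantity computed from $\lambda(i/n)$ in place of $\widehat\lambda_i$. Put
$$e_i=\widehat\lambda_i-\lambda(i/n),\qquad D_k=\widehat\lambda_{k+w}-\widehat\lambda_k.$$
Let $x_j=nF_X(X_j)$, $y_j=nF_Y(Y_j)$, and
$$\alpha(x,y)=\#\{j:x_j\le x,\ y_j\le y\}-nC(x/n,y/n).$$
Bernstein's inequality on the integer grid, together with the fact that each unit strip contains $O_\prec(1)$ points, gives
$$\alpha(x',y')-\alpha(x,y)\prec1+\sqrt{|x'-x|+|y'-y|}\quad\text{on }[0,n]^2.\tag{4}$$

The observations with first rank at most $i$ and those with $x_j\le i$ form nested sets, whose sizes differ by $|\alpha(i,n)|$. The same holds for the second coordinate. Hence $|ie_i|\le|\alpha(i,i)|+|\alpha(i,n)|+|\alpha(n,i)|$, and
$$e_i\prec i^{-1/2},\qquad \mathbb E|e_i|\le3i^{-1/2},\qquad \bar\lambda_k-\bar\lambda_k^0\prec(k+w)^{-1/2}.\tag{5}$$
Averaging the last bound gives
$$\check\lambda_n-\frac1m\sum_{i=0}^{m-1}\bar\lambda^0_{k^\star+i}\prec(k^\star+W)^{-1/2}.\tag{6}$$
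The same bound shows that $\widehat\sigma_n\to\sigma_q$ almost surely when $w/n\to q\in[0,1)$, since the standard deviation is a seminorm and $\lambda$ is uniformly continuous. Finally,
$$\bar\lambda_{k+i}-\bar\lambda_k=\frac1w\sum_{j=0}^{i-1}D_{k+j}=\frac1w\sum_{j=0}^{w-1}(\widehat\lambda_{k+j+i}-\widehat\lambda_{k+j}),\tag{7}$$
and the first expression yields
$$T_k-T_k^0\prec\frac{n}{w\sqrt{k+m}}.\tag{8}$$

*Proof of Theorem 1.* The right side of (8) is $O(n^{-1/4})$. By uniform continuity, $D^0_{k+j}=q\lambda_q'(k/n)+o(1)$ uniformly in $k\le(1-q)n$ and $j<m$. Since $m^2\sim(1-q)n$, we obtain, almost surely and uniformly,
$$T_k=\tfrac12(1-q)|\lambda_q'(k/n)|+o(1).\tag{9}$$

The set defining $u_q^+$ is not empty. Otherwise the continuous function $\lambda_q'$ would have constant sign and modulus at least $4\sigma_q/(1-q)$. For independent uniform variables $U,U'$ on $[0,1-q]$, this would give
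$$\sigma_q^2=\tfrac12\mathbb E\big(\lambda_q(U)-\lambda_q(U')\big)^2\ge\tfrac{16}{12}\sigma_q^2,$$
which is impossible.

If $u$ belongs to this set, (9) shows that $\lfloor nu\rfloor+1$ eventually passes the test. It also shows that every limit point of $k^\star/n$ belongs to the set defining $u_q^-$. This locates $k^\star$, and (6) gives the statement on $\check\lambda_n$. If $\lambda>\lambda_L$ on $(0,1]$, then $\min\lambda_q>\lambda_L$. ∎

## Appendix B. Local behaviour of the nonparametric estimator

We now assume (H1) and (H2). Fix $\eta>0$. For $u\le1-\eta$, (H1) gives $c(u',v)\asymp c(u,v)$ on $u/2\le u'\le u$, uniformly in $v$. Since the margins are uniform, $c(u,v)\lesssim1/u$ and
$$|\partial_u^2C(u,v)|\le\int_0^1|\partial_uc(u,v')|\,dv'\lesssim1/u.$$
By symmetry, all second derivatives of $C$ are $O(1/u)$ when $v\asymp u$ and $u,v\le1-\eta$.

Let $h_r(u)=\partial_rC(u,u)$ for $r=1,2$. Then $|h_r'(u)|\lesssim1/u$. By the Arzelà–Ascoli theorem, the convergence in (H2) extends to first derivatives, so $h_r(u)\to\Lambda_r$. Euler's identity gives $\Lambda_1+\Lambda_2=\lambda_L$. The function
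$$\tau(u)^2=h_1(u)(1-h_1(u))+h_2(u)(1-h_2(u))$$
is positive and tends to $\tau^2$ at zero. Define
$$L(t)=\alpha(t,t)-h_1(t/n)\alpha(t,n)-h_2(t/n)\alpha(n,t).$$
Expanding the covariances of the indicators shows that $\operatorname{Cov}(L(s),L(t))=O(s\wedge t)$. It also shows that, if $t/n\to0$,
$$t^{-1}\operatorname{Cov}\big(L(xt),L(yt)\big)\to x\,\mathcal K_0(y/x),\qquad0<x\le y.\tag{10}$$
The function $\mathcal K_0$ is bounded, and $\mathcal K_0(1)=(1-\lambda_L)(\lambda_L-2\Lambda_1\Lambda_2)>0$.

The first lemma is a local form of the linearization of Stute (1984) and Segers (2012).

**Lemma 1.** *For $1\le i\le j\le(1-\eta)n$,*
$$ie_i-L(i)\prec i^{1/4},\qquad e_j-e_i\prec\frac{\sqrt{j-i}+i^{1/4}}{i}.$$
*If $\max(k,w)\ge m$ and $k+m+w\le(1-\eta)n$, then*
$$T_k-T_k^0\prec\frac{n}{\sqrt{W(k+m)(k+W)}}.\tag{11}$$

*Proof.* The order statistics satisfy $x_{(i)}-i=-\alpha(x_{(i)},n)$. By (4), this is $O_\prec(\sqrt i)$, and therefore equals $-\alpha(i,n)+O_\prec(i^{1/4})$. The same holds for $y_{(i)}$. Now
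$$N_i=nC(x_{(i)}/n,y_{(i)}/n)+\alpha(x_{(i)},y_{(i)}).$$
The last term is $\alpha(i,i)+O_\prec(i^{1/4})$. For $i\ge n^\varepsilon$, the first-order Taylor expansion of the first term has remainder $O_\prec(1)$. For $i<n^\varepsilon$, both $ie_i$ and $L(i)$ are $O_\prec(n^{\varepsilon/2})$. Since $\varepsilon$ is arbitrary, the first bound follows.

For $j>2i$, the second bound follows from (5). For $j\le2i$, it follows from the first, because (4) and the bound on $h_r'$ give $L(j)-L(i)\prec1+\sqrt{j-i}$.

If $k<W$, then $W=w$ and (11) reduces to (8). If $k\ge W$, apply the second bound in (7), using the first expression when $w\ge m$ and the second when $w<m$. Both give $T_k-T^0_k\prec n/(k\sqrt W)$, which is (11). ∎

We next describe the increments more precisely. Define
$$P_1(t)=\#\{j:x_j\le t,\ y_j<x_j\},\qquad P_2(t)=\#\{j:x_j\le t,\ y_j>x_j\},$$
and define $P_3,P_4$ by exchanging the coordinates. With $h_r$ evaluated at $t/n$, their mean rates $\mu_r(t)$ and the associated weights $g_r(t)$ are
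$$(\mu_r)=(h_1,\,1-h_1,\,h_2,\,1-h_2),\qquad(g_r)=(1-h_1,\,-h_1,\,1-h_2,\,-h_2).$$
Thus $\sum g_r\mu_r=0$ and $\sum g_r^2\mu_r=\tau(t/n)^2$.

The three processes in $L$ are the centred versions of $P_1+P_3$, $P_1+P_2$ and $P_3+P_4$. Hence $d(L(t)/t)=t^{-1}\sum g_r\,dP_r+O_\prec(t^{-3/2})\,dt$, and Lemma 1 gives
$$e_j-e_i=\sum_{r=1}^4\int_i^j\frac{g_r(t)}t\,dP_r(t)+O_\prec\big(i^{-3/4}+(j-i)i^{-3/2}\big).\tag{12}$$

**Lemma 2.** *Each of the following constructions is possible on an enlarged probability space.*

*(a) There is a standard Brownian motion $B$ such that, with $G(t)=\int_1^t\tau(z/n)z^{-1}dB(z)$ and for $1\le i\le j\le n/4$,*
$$e_j-e_i=G(j)-G(i)+O_\prec\big(i^{-3/4}+(j-i)i^{-3/2}\big).$$

*(b) Let $t_0\ge1$, $t_0+2w\le n/4$ and $s=t_0\wedge w$. On $[t_0,t_0+w/2]$ there is a filtration $(\mathcal F_t)$ to which $L(t)$ and $L(t+w)$ are adapted, and there are eight independent $(\mathcal F_t)$-Poisson processes $\Pi_r,\Pi_r'$ with rates $\mu_r(t),\mu_r(t+w)$, such that for $i\le j$ in this interval,*
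$$D_j-D_i=D_j^0-D_i^0+\sum_{r=1}^4\int_i^j\Big(\frac{g_r(t+w)}{t+w}\,d\Pi_r'-\frac{g_r(t)}t\,d\Pi_r\Big)+O_\prec\Big(t_0^{-3/4}+\frac{j-i}{t_0\sqrt s}\Big).$$

*Proof.* Let $\mathcal F_t$ be generated by the indicators of $\{x_j\le z\}$ and $\{y_j\le z\}$, $j\le n$. Here $z$ ranges over $[0,t]$ in case (a), and over $[0,t]\cup[t_0+w,t+w]$ in case (b). In case (a), put $s=t$.

At time $t$, each coordinate is either known exactly or known only to lie in a gap. The gap is $(t,n]$ in case (a). It is $(t,t_0+w]$ or $(t+w,n]$ in case (b). If $x_j$ lies in a gap $J$ with left end $z$, it is uncovered at rate $f(z)/\int_Jf$. Here $f(x)=c(x/n,y_j/n)$ if $y_j$ is known, and otherwise $f(x)$ is the integral of $c(x/n,y/n)$ over the gap of $y_j$. The current information also determines which process would jump.

By (H1), $f\asymp f(z)$ on $(z,z+s/2]\subset J$, so this rate is $O(1/s)$. The same holds for $y_j$. Thus each of the four, respectively eight, counting processes has an intensity $\nu(t)$ which is a sum of $n$ independent nonnegative terms of size $O(1/s)$. Its expectation is the corresponding mean rate $\mu(t)\le1$. Rosenthal's inequality gives $\|\nu(t)-\mu(t)\|_p\lesssim s^{-1/2}$ for every $p$. By the Minkowski and Markov inequalities,
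$$\int_i^{i+1}|\nu-\mu|\,dt\prec s^{-1/2}.$$

Using independent randomization, keep each point with probability $\min(1,\mu/\nu)$ and add points at rate $(\mu-\nu)_+$. Enlarge $\mathcal F_t$ accordingly. The new processes have deterministic intensities and no common jumps. By Watanabe's theorem (Brémaud, 1981, Chapter II), such processes are independent Poisson processes, and their increments after $t$ are independent of $\mathcal F_t$.

The removed and added points have intensity $|\nu-\mu|$. By the exponential martingale inequality, their number in $(i,j]$ is $O_\prec(1+(j-i)s^{-1/2})$, with $s=i$ in case (a). We may therefore replace the counting processes in (12) by the Poisson processes. This proves (b).

For (a), a unit Poisson process $\Pi$ can be coupled with a Brownian motion $B'$ so that $\sup_{t\le n}|\Pi(t)-t-B'(t)|\prec1$ (Komlós, Major and Tusnády, 1975). Apply this independently to the four processes after a time change. The function $g_r(t)/t$ has supremum and variation $O(1/i)$ on $[i,j]$, so integration by parts gives an error $O_\prec(1/i)$. The four resulting Wiener integrals add up to a process of the form $G$. ∎

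The next lemma is the roughness constraint announced in Section 4.1.

**Lemma 3.** *For every $\varepsilon>0$, with overwhelming probability, no pair $(k,b)$ with $w\le n/2$ and $W(k+m)\le n^{5/4-\varepsilon}$ passes the test (1).*

*Proof.* We may assume $\varepsilon<1/4$. For such a pair, $m\asymp\sqrt n$ and $k+W\lesssim n^{3/4-\varepsilon}$. Fix an integer $A$, put $\ell=\lfloor mn^{-\varepsilon/5}\rfloor$, and suppose that $T_k\le1$. By the pigeonhole principle, some integer $t\in[k+m/2,k+m/2+\ell]$ satisfies
$$\sum_{p=0}^{A+1}|\bar\lambda_{t+p\ell}-\bar\lambda_k|\le1/\ell.$$
Put $t_p=t+(p-1)\ell$. The second differences
$$Q_p=\bar\lambda_{t_p+2\ell}-2\bar\lambda_{t_p+\ell}+\bar\lambda_{t_p},\qquad1\le p\le A,$$
then satisfy $|Q_p|\le2/\ell$. Set
$$d=\frac{w\wedge\ell}{w}\,\frac{\sqrt\ell}{t}.$$
Since $\ell d\ge\ell^{5/2}/(W(k+m))\gtrsim n^{\varepsilon/2}$, we have $|Q_p|\lesssim d\,n^{-\varepsilon/2}$.

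By (7), $wQ_p$ is a signed sum of $2(w\wedge\ell)$ differences $\widehat\lambda_{i+\ell}-\widehat\lambda_i$ with $i\ge t$. Let $Q_p^G$ be the same expression as $Q_p$ with $G(i)$ in place of $\widehat\lambda_i$. Lemma 2(a) gives
$$Q_p-Q_p^0-Q_p^G\prec d\,\big(t^{1/4}\ell^{-1/2}+\sqrt{\ell/t}\big)\lesssim d\,n^{-\varepsilon/10}.$$
On an overwhelming event, it follows that
$$|Q_p^0+Q_p^G|\le d\,n^{-\varepsilon/20},\qquad1\le p\le A.\tag{13}$$

Now fix $(k,w,t)$. The variable $Q_p^G$ depends only on the increments of $B$ after $t_p$. For $z\in(t_p,t_p+\ell]$, the coefficient of $dG(z)$ in $Q_p^G$ is $-\min(\lceil z-t_p\rceil,w)/w$. Given the increments after $t_{p+1}$, the variable $Q_p^G$ is therefore Gaussian with variance $\gtrsim d^2$. Successive conditioning bounds the probability of (13) by $O(n^{-A\varepsilon/20})$. There are at most $n^3$ triples $(k,w,t)$, and $A$ is arbitrary. ∎

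## Appendix C. Proof of Theorem 2

We begin with a bound valid for every $\rho<1$. Put $\rho'=\max(\rho,1/2)$ and $z=k+W$, and suppose that $k+w\le\eta n$ with $\eta$ small. The indices in $T_k$ are at most $2z$. By (H3), $\lambda'$ has constant sign on $(0,2z/n]$, with modulus $\gtrsim(z/n)^{\rho'-1}$. Hence
$$T_k^0\gtrsim(z/n)^{\rho'-1}.$$
Choose $\eta$ so that $T_k^0>2$ for all such pairs and all large $n$.

By Lemma 3, only pairs with $W(k+m)>n^{5/4-\varepsilon}$ need to be considered. These satisfy $\max(k,w)\ge m$, so (11) gives
$$\frac{T_k-T_k^0}{T_k^0}\prec n^{\rho'-5/8+\varepsilon/2}\,z^{1/2-\rho'}.$$
If in addition $z\gtrsim n^{g-\varepsilon}$ for some $g$, the right side is at most a constant times
$$n^{\rho'(1-g)+g/2-5/8+\varepsilon}.\tag{14}$$
When this exponent is negative, $T_k>1$ for all these pairs with overwhelming probability, and none passes the test.

(i) For every bandwidth, $z^2\ge W(k+m)>n^{5/4-\varepsilon}$, so we may take $g=5/8$. The exponent in (14) is then $\frac38(\rho'-\frac56)+\varepsilon$, which is negative for small $\varepsilon$.

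(ii) When $k/n$ stays in a compact subset of $(0,1)$, the right side of (11) is $O(W^{-1/2})$. Thus (9) holds there with $q=0$. Part (i) excludes a neighbourhood of zero, and the rest of the proof of Theorem 1 applies. We have $u_0^->0$ because $|\lambda'(0)|=\infty$.

(iii) If no plateau is found, the error is $\lambda_L>0$. Otherwise $k^\star+w>\eta n$ by (i). In each average $\bar\lambda_k$ with $k\ge k^\star$, at least a third of the indices then exceed $\eta n/2$. Therefore
$$\bar\lambda_k^0-\lambda_L\ge\tfrac13\min_{\eta/2\le u\le1}\big(\lambda(u)-\lambda_L\big)>0.$$
By (5), $\bar\lambda_k-\bar\lambda_k^0\to0$ uniformly over these pairs $(k,b)$. ∎

## Appendix D. Proof of Theorem 3

**Part (i).** Suppose that $\rho<\rho_c(\beta)$. The inequality $W(k+m)>n^{5/4-\varepsilon}$ implies $k+W\gtrsim n^{\gamma-\varepsilon}$, so we may take $g=\gamma$ in (14). The exponent is negative for small $\varepsilon$ provided that
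$$\rho'<\frac{5-4\gamma}{8(1-\gamma)}.$$
The right side equals $\rho_c(\beta)$ for $\beta\le3/4$ and exceeds $1$ for $\beta>3/4$. We conclude as in Theorem 2(ii).

If $\beta>3/4$ and $\rho=1$, the bound (8) gives (9) with $q=0$, uniformly on compact subsets of $[0,1)$. The proof of Theorem 1 applies, and $u_0^->0$ when $|a|>4\sigma_0$.

**Part (iii).** Take $k=\lfloor n^{1/2+\varepsilon}\rfloor$ with $\varepsilon$ small. By (8), $T_k\to|\lambda'(0)|/2<2\sigma_0$, so this index eventually passes. The bound (3) follows from (6) and (H3).

**Part (ii).** Put $K=n^\kappa\asymp n^{5/4}/W$. Lemma 3 gives $k^\star\ge Kn^{-\varepsilon}$ with overwhelming probability, for every $\varepsilon>0$. In view of (6), it remains to prove that $\mathbb P(k^\star\le3\varepsilon K)\to1$ for every $\varepsilon>0$. We may pass to subsequences. The condition $\rho\ge\rho_c(\beta)$ is equivalent to
$$\sqrt{K\wedge W}\ \big((K\vee W)/n\big)^\rho=O(1).\tag{15}$$

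*Step 1: a local limit for $\beta<5/8$.* Here $W/K$ decays like a power of $n$. Let $t=\lfloor\varepsilon K\rfloor$. By (15), we may assume that $a\rho\sqrt W(t/n)^\rho$ has a finite limit $\xi$. Lemma 2(a) and (H3) show that
$$x\mapsto\frac{t}{\sqrt W}\big(\widehat\lambda_{t+\lfloor Wx\rfloor}-\widehat\lambda_t\big)$$
converges in law, uniformly on compact sets, to $\tau B(x)+\xi x$.

Suppose that $\beta\le1/2$, so that $W\asymp m$. For any $\zeta>0$, the limit process almost surely has oscillation below $\zeta$ on some interval $[2p,2p+2]$, $p\in\mathbb N$. Indeed, these are independent trials with the same positive probability. Such an oscillation gives, for $k=t+2pW$,
$$T_k\le m\zeta\sqrt W/t\lesssim\zeta/\varepsilon.$$
Taking $\zeta$ small settles this case.

*Step 2: a sign change of $D$ for $1/2<\beta<3/4$.* Now $W=w$. If $\beta<5/8$, Step 1 shows that the variables $tD_{t+pw}/\sqrt w$, $0\le p\le A$, converge to independent $\mathcal N(\xi,\tau^2)$ variables. For large $A$, they take both signs with probability close to one.

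If $\beta\ge5/8$, then $K=O(w)$. Put $k_p=\lfloor\zeta^pK\rfloor$ for $1\le p\le A$, with $\zeta<\varepsilon$ small. Then
$$\sqrt{k_p}\,D_{k_p}=-\sqrt{k_p}\,e_{k_p}+\sqrt{k_p}\,\big(D^0_{k_p}+e_{k_p+w}\big).$$
By (5) and (15), the last term is $O(\sqrt\zeta)$ in $L^1$. By Lemma 1, (10) and Lindeberg's theorem, the vector $(\sqrt{k_p}\,e_{k_p})_p$ has a centred Gaussian limit. Its variances equal $\mathcal K_0(1)>0$ and its covariances are $O(\sqrt\zeta)$. Letting $n\to\infty$ and then $\zeta\to0$, the probability that all the $D_{k_p}$ have the same sign tends to $2^{1-A}$.

In both cases, with probability as close to one as we wish, $D$ changes sign in one of a bounded number of deterministic intervals $[t_0,t_1]$ satisfying
$$t_0\asymp K,\qquad t_1\le2\varepsilon K,\qquad t_1-t_0\le w/4.$$

*Step 3: a sign change produces a plateau.* Fix one such interval and apply Lemma 2(b). The process
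$$\widetilde D_k=D_k^0+\frac{L(k+w)}{k+w}-\frac{L(k)}k$$
is adapted, and $D_k-\widetilde D_k\prec K^{-3/4}$ by Lemma 1. Let $\widehat k$ be the first integer in $[t_0,t_1]$ with $|\widetilde D_k|\le\sqrt m/K$. Since $0\le N_{i+1}-N_i\le2$, the steps of $D$ are $O(1/K)$. Moreover $K^{1/4}/\sqrt m=O(n^{-1/16})$. A sign change therefore implies that $\widehat k$ exists, outside an event of vanishing probability.

On the event that $\widehat k$ exists, consider
$$x\mapsto\frac K{\sqrt m}\,D_{\widehat k+\lfloor mx\rfloor},\qquad0\le x\le A',$$
where $A'$ is fixed. On this scale, the remainder in Lemma 2(b) is
$$O_\prec\Big(K^{1/4}m^{-1/2}+\sqrt{m/(K\wedge w)}\Big).$$
By (H3) and (15), the increments of $D^0$ contribute
$$O\Big(\sqrt m\,\big((K\vee w)/n\big)^\rho\Big)=O\Big(\sqrt{m/(K\wedge w)}\Big).$$
Both vanish, because $1/2<\beta<3/4$.

What remains is the starting value $K\widetilde D_{\widehat k}/\sqrt m\in[-1,1]$ and the Poisson integral. Given $\mathcal F_{\widehat k}$, this integral has independent centred increments and jumps of size $O(m^{-1/2})$. Its variance per unit of $x$ is
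$$(1+o(1))\,\tau^2K^2\big(\widehat k^{-2}+(\widehat k+w)^{-2}\big),$$
which stays in a compact subset of $(0,\infty)$. The invariance principle thus applies, uniformly in the conditioning.

By recurrence and the strong Markov property, a Brownian motion almost surely stays in $(-\zeta,\zeta)$ throughout some time interval of length $2$. The probability that this happens before time $A'$ tends to one as $A'\to\infty$, uniformly over our starting values and variances. Hence, with conditional probability close to one, some $k\le t_1+A'm$ satisfies $\max_{j<m}|D_{k+j}|\le2\zeta\sqrt m/K$. By (7),
$$T_k\le\frac{\zeta\,m^{5/2}}{wK}\lesssim\zeta.$$
For small $\zeta$, this index passes the test. A union bound over the intervals of Step 2 completes the proof. ∎

## Appendix E. Proof of Theorem 4

Here $\beta=2\rho/(2\rho+1)\ge5/8$. If $\beta<3/4$, then $\rho=4\beta/(8(1-\beta))\ge\rho_c(\beta)$. If $\beta\ge3/4$, then $\rho>1$. In both cases, Theorem 3 gives $k^\star+m=o_P(w)$.

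On the event $k^\star+m\le\zeta w$, identity (7) gives
$$|\check\lambda_n-\bar\lambda_1|\le\frac1w\sum_{j\le\zeta w}|D_j|.$$
By (5) and (H3), the right side has expectation $O(\sqrt{\zeta/w})$ for $\zeta<1$. Thus $\sqrt w(\check\lambda_n-\bar\lambda_1)\to0$ in probability. By (H3) and Lemma 1,
$$\sqrt w\,(\bar\lambda_1-\lambda_L)=\frac{a\,\omega^{\rho+1/2}}{1+\rho}+\frac1{\sqrt w}\sum_{i=1}^w\frac{L(i)}i+o_P(1).$$
The random term is a sum of $n$ independent centred variables, each bounded by $O(w^{-1/2}\log w)$. By (10) and dominated convergence, with a dominating function proportional to $1/(x\vee y)$, its variance tends to
$$2\int_0^1\int_0^y\frac{\mathcal K_0(y/x)}y\,dx\,dy=2\int_0^1\mathcal K_0(1/x)\,dx.$$
Lindeberg's theorem gives the result. ∎

## Appendix F. Proof of Theorem 5

We use the classical small-ball estimate
$$\log\mathbb P\Big(\int_0^1|B(x)|\,dx\le\epsilon\Big)\sim-\frac{c_0}{\epsilon^2},\qquad\epsilon\downarrow0.\tag{16}$$
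It follows by de Bruijn's Tauberian theorem from the formula of Kac (1946), which gives $\log\mathbb E\exp(-s\int_0^1|B|)\sim-2^{-1/3}|a_1'|s^{2/3}$ as $s\to\infty$. We also use the Anderson and Cameron–Martin inequalities: for a symmetric convex set $S$ and an absolutely continuous $f$ with $f(0)=0$,
$$e^{-\frac12\int_0^1f'^2}\,\mathbb P(B\in S)\le\mathbb P(B+f\in S)\le\mathbb P(B\in S).\tag{17}$$
See Li and Shao (2001) for these tools.

By Lemma 3, indices below $n^{5/8}$ can be ignored. For $n^{5/8}\le k\le n^{3/4}$, take $B$ from Lemma 2(a) and put
$$B_k(x)=\frac{B(k+mx)-B(k)}{\sqrt m},\qquad f_k(x)=\frac{k\big(\lambda((k+mx)/n)-\lambda(k/n)\big)}{\tau(k/n)\sqrt m},\qquad I_k=\int_0^1|B_k+f_k|.$$
Since $\rho\ge1$, the derivatives $f_k'$ are uniformly bounded. For some $\varepsilon>0$,
$$T_k=\frac{\tau(k/n)\,m^{3/2}}k\,\big(I_k+O_\prec(n^{-\varepsilon})\big).\tag{18}$$
Indeed, on the scale of $I_k$, there are four errors.

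- Replacing $\bar\lambda_i$ by $\widehat\lambda_i$ costs $O_\prec(\sqrt{w/m}+k^{1/4}m^{-1/2})$, by Lemma 1.
- Applying Lemma 2(a) costs $O_\prec(k^{1/4}m^{-1/2}+\sqrt{m/k})$.
- Freezing the integrand of $G$ at $k$ costs $O_\prec(m/k)$.
- Replacing the sum by an integral costs $O_\prec(m^{-1/2})$.

Put $\epsilon_n=2\sqrt{c_0/\log n}$. By (18), the test compares $I_k$ with $(k/k_n+o(1))\epsilon_n$, uniformly for $k=O(k_n)$ in this range. By (16) and (17), for fixed $x>0$ and uniformly in $k$,
$$\mathbb P(I_k\le x\epsilon_n)=n^{-1/(4x^2)+o(1)}.\tag{19}$$

*Lower bound.* Let $0<x<x'<1$, and choose $\xi>0$ with $1/4+\xi<1/(4x'^2)$ and $\xi<1/4$. Moving $k$ by at most $mn^{-\xi}$ changes $I_k$ by $O_\prec(n^{-\xi/2})$. So, outside an event of vanishing probability, $k^\star\le xk_n$ implies $I_k\le x'\epsilon_n$ at some point of a deterministic grid of size $O(n^{1/4+\xi})$. By (19), this has probability tending to zero.

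*Upper bound.* Let $1<x'<x$. The interval $[xk_n,x^2k_n]$ contains $n^{1/4-o(1)}$ disjoint windows of length $m$, and their variables $I_k$ are independent. By (19), with probability tending to one, one of them satisfies $I_k\le x'\epsilon_n$ and so passes the test. Letting $x\to1$ in both bounds proves that $k^\star/k_n\to1$.

Finally, (6) and (H3) give
$$\check\lambda_n-\lambda_L=a(k_n/n)^\rho(1+o_P(1))+O_P(n^{-3/8+\varepsilon})$$
for every $\varepsilon>0$. The first term dominates when $\rho<3/2$. ∎

## Appendix G. Proof of Proposition 1

The three families are symmetric, so it suffices to check (H1) in $u$. Condition (H2) is classical for each of them.

*Clayton.* We have
$$u\,\partial_u\log c=-(1+\theta)+(1+2\theta)\frac{u^{-\theta}}{u^{-\theta}+v^{-\theta}-1},$$
which is bounded. Also $\lambda'(u)=u^{\theta-1}(2-u^\theta)^{-1-1/\theta}>0$, so $\rho=\theta$.

*Rotated Gumbel.* With $x=-\log(1-u)$, $y=-\log(1-v)$ and $s=(x^\theta+y^\theta)^{1/\theta}$, the density is
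$$c=e^{x+y-s}(xy)^{\theta-1}s^{1-2\theta}(s+\theta-1).$$
Since $0\le\partial_xs\le1$ and $s\ge x\ge u$, we get $u(1-u)|\partial_u\log c|\le3\theta$. With $g=2^{1/\theta}$, the diagonal $\delta(u)=2u-1+(1-u)^g$ is strictly convex. Hence $\lambda$ is strictly increasing, and $\lambda'(0)=g(g-1)/2$ gives $\rho=1$.

*Student.* Let $t_\nu$ be the univariate distribution function, $x=t_\nu^{-1}(u)$, and $r$ the correlation. The logarithmic derivatives in $x$ of the joint and marginal densities are $O((1+x^2)^{-1/2})$, uniformly in the other variable. Since $t_\nu'(x)\sqrt{1+x^2}\asymp u(1-u)$, (H1) holds. The conditional Student distribution gives
$$\delta'(u)=2\,t_{\nu+1}\Big(\sqrt{\frac{(\nu+1)(1-r)}{1+r}}\ \frac x{\sqrt{\nu+x^2}}\Big).$$
This is strictly increasing, so $\lambda$ is too. As $u\downarrow0$, $\delta'(u)-\lambda_L$ is equivalent to a positive multiple of $x^{-2}$, and hence of $u^{2/\nu}$. The identity $\lambda'=(\delta'-\lambda)/u$ then gives (H3) with $\rho=2/\nu$.

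The statements on consistency follow from Theorems 1, 2(iii) and 4. ∎
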